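\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}

\title{On the Smallest Valid Ambiguity Radius in\\ Distributionally Robust Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
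\maketitle

\begin{abstract}
Several distributionally robust (DR) Kalman filters place a Wasserstein ball on the conditional distribution of the state, although data only bound the errors in the noise distributions. We determine how large such a ball must be to contain the exact Bayes filter, in root mean square over the measurements. Consider a detectable linear system with nondegenerate Gaussian nominal noise. Let the true, possibly history-dependent, process and measurement noises have Wasserstein errors $\theta_w,\theta_v\le1$, and let the measurement noise contain an exactly Gaussian component of size $\sigma\ge0$. For invertible dynamics and a nonzero output matrix, the smallest valid radius is, uniformly in time, of order
\[
\theta_w+\theta_v+\min\{1,\vartheta/\sigma\},
\]
where $\vartheta=\min\{\theta_w,\theta_v\}$ if the output matrix has full row rank, and $\vartheta=\theta_v$ otherwise. The ball centered at the Kalman filter attains this order, and no nonlinear choice of center improves it. With Gaussian measurement noise, the radius is linear in $\theta_w$ with an explicit dimension-free constant, even for unstable dynamics and discrete process noise. With both noises ambiguous and $\sigma=0$, it tends to a positive limit, which we compute. We also show that, for small radii, the steady-state DR Kalman filter has minimax-order regret against the optimal nonlinear filter that knows the true model.
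\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions made from noisy measurements depend on the conditional distribution of the state. The Kalman filter~\cite{kalman} computes this distribution exactly when the system is linear and the noise is Gaussian with known parameters. When the noise model is only approximate, the conditional distribution is unknown and usually has no finite-dimensional description.

Distributionally robust (DR) filters respond by optimizing against an ambiguity set of distributions. One family of methods places Wasserstein balls on the noise~\cite{kargin,taskesen,jang-noise}. Another places them, at each stage, on a distribution conditioned on the past measurements~\cite{shafiee,jang}. In particular, Jang, Hakobyan and Yang~\cite{jang} apply the estimator of~\cite{nguyen} recursively, with one ball for the prior state distribution and one for the measurement noise. They obtain a constant gain from a single semidefinite program (SDP), and they study convergence of the recursion under a restriction on the radii.

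This construction rests on a premise that has, to our knowledge, not been examined. The prior state distribution is not a modeling input. It is produced by a nonlinear Bayes recursion that has been driven by the unknown noise for an arbitrarily long time. Does it stay in a small Wasserstein ball when the noise distributions do, and how large must that ball be? The answer also determines how much is lost by using a Kalman-type filter in place of the optimal nonlinear filter. Available certificates, such as that of~\cite{jang-ekf}, bound the mean square error (MSE) of a given filter and do not locate the conditional distribution.

The stability theory of Bayesian filtering does not settle the question either. The Lipschitz constants in general Wasserstein bounds for a Bayes update depend on the marginal likelihood of the data~\cite{sprungk,wang}, and they multiply under iteration. The contraction results of~\cite{whiteley,park} concern a wrong initial distribution in a correct model. Classical long-time results for a wrong model rely on ergodicity or mixing~\cite{budhiraja,legland}; see~\cite{gonzalez} for a recent operator-theoretic treatment. Near linear Gaussian models, the bounds of~\cite{calvello} assume Gaussian noise and have horizon-dependent constants, while those of~\cite{karvonen} concern the joint law of a prediction and a measurement before conditioning. On the negative side, conditional expectations are known to be discontinuous under weak convergence~\cite{goggin,wu}.

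We determine the smallest valid radius up to constants that depend only on the nominal system. Let $\theta_w,\theta_v\le1$ be the Wasserstein errors of the two noises, which may depend on the past, and let $\sigma\ge0$ be the size of an exactly Gaussian component of the measurement noise. Suppose that $(A,C)$ is detectable, the nominal covariances are positive definite, $A$ is invertible and $C\neq0$. Our main result, Theorem~\ref{thm:main}, shows that the radius, in root mean square over the measurements, is of order
\begin{equation}\label{eqn:rate}
\Gamma:=\theta_w+\theta_v+\min\Big\{1,\frac{\vartheta}{\sigma}\Big\},\qquad
\vartheta:=\begin{cases}\min\{\theta_w,\theta_v\}&\text{if $C$ has full row rank,}\\ \theta_v&\text{otherwise,}\end{cases}
\end{equation}
uniformly in time. Throughout, $0/0:=0$ and $s/0:=\infty$ for $s>0$. The minimax excess MSE over the optimal nonlinear filter is of order $\Gamma^2$.

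For $\sigma=0$, formula~\eqref{eqn:rate} is a dichotomy, which we show holds already for independent noise. Ambiguity in the process noise alone has only a linear effect. So does ambiguity in the measurement noise alone, provided that no sensor is redundant. In the remaining cases, arbitrarily small errors in the noise model move the Bayes filter by a fixed amount. We then return to the steady-state filter of~\cite{jang}. Its own ball can miss the true prior even when the nominal model is exact. Nevertheless, it attains regret of order $\Gamma^2$ for small radii, and for all radii it minimizes the worst-case long-run MSE when the measurement noise is conditionally centered.

The upper bound must handle perturbations of infinite relative entropy. We displace the state slightly, without changing any measurement, and show that the relative entropy of the displaced filter contracts. Auxiliary shifts of this kind originate in the analysis of Markov chains without observations~\cite{feldman,altschuler}, and relative entropy was used to bound filtering errors in~\cite{clark}. The lower bound hides information about the state in the low-order digits of the noise. This signaling mechanism is familiar from Witsenhausen's counterexample~\cite{witsenhausen} and from lattice precoding~\cite{erez}.

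Section~\ref{sec:prel} formulates the problem. Section~\ref{sec:prop} bounds the propagation of ambiguity through the Bayes filter, and Section~\ref{sec:radius} identifies the smallest valid radius. Section~\ref{sec:drkf} treats the steady-state DR Kalman filter. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $C^+$ for the pseudoinverse of $C$, and $\Ltwo{Z}:=(\E|Z|^2)^{1/2}$. The conditional law of $Z$ given a $\sigma$-field $\G$ is $\Law(Z\mid\G)$. The 2-Wasserstein distance is $W_2$, and $\B(X,X'):=W_2(\N(0,X),\N(0,X'))$ is the Bures--Wasserstein distance. For random probability measures $\pi,\pi'$ and a matrix $H\succ0$, set
\[
\W(\pi,\pi'):=\big(\E\,W_2^2(\pi,\pi')\big)^{1/2},\qquad
\D(Z\mid\G;H):=\E\,\KL\big(\Law(Z\mid\G)\,\|\,\N(0,H)\big),
\]
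where $\KL$ is relative entropy. We omit $\G$ when it is trivial.

\subsection{Problem Setup}

Consider the system
\begin{equation}\label{eqn:sys}
x_t=Ax_{t-1}+w_{t-1},\qquad y_t=Cx_t+v_t,\qquad t\ge1.
\end{equation}
All variables are square integrable. There is a filtration $(\F_t)$ such that $x_0$ is $\F_0$-measurable and $(w_{t-1},v_t)$ is $\F_t$-measurable. Let $\Y_t:=\sigma(y_1,\dots,y_t)$, with $\Y_0$ trivial. The exact Bayes filter consists of
\[
\pi_t^-:=\Law(x_t\mid\Y_{t-1}),\qquad \pi_t:=\Law(x_t\mid\Y_t),\qquad m_t:=\E[x_t\mid\Y_t].
\]
The nominal noises are independent, with laws $\N(0,Q)$ and $\N(0,R)$. Known nonzero means can be subtracted.

\begin{assumption}\label{ass:nom}
$Q\succ0$, $R\succ0$, and $(A,C)$ is detectable.
\end{assumption}

The steady-state Kalman filter then has covariances $P\succeq\Sigma\succ0$ and a gain $K$ satisfying
\[
P=A\Sigma A^\top+Q,\qquad S=CPC^\top+R,\qquad K=PC^\top S^{-1},\qquad \Sigma=(I-KC)P,
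\]
and $F:=(I-KC)A$ is Schur stable. The nominal law of $x_0$ is $\N(\hat x_0,\Sigma)$. The filter computes
\[
\hat x_t^-=A\hat x_{t-1},\qquad \nu_t=y_t-C\hat x_t^-,\qquad \hat x_t=\hat x_t^-+K\nu_t,
\]
and reports $\hat\pi_t^-:=\N(\hat x_t^-,P)$ and $\hat\pi_t:=\N(\hat x_t,\Sigma)$. Whatever the true noise is, the error $e_t:=x_t-\hat x_t$ obeys
\begin{equation}\label{eqn:err}
e_t=Fe_{t-1}+(I-KC)w_{t-1}-Kv_t,\qquad \nu_t=C(Ae_{t-1}+w_{t-1})+v_t.
\end{equation}

\subsection{Ambiguity Sets and Valid Radii}

\begin{definition}\label{def:class}
Let $\theta_w,\theta_v\ge0$ and $0\le\sigma\le\lambda_{\min}(R)^{1/2}$. A model belongs to $\M(\theta_w,\theta_v,\sigma)$ if $W_2(\Law(x_0),\N(\hat x_0,\Sigma))\le\theta_w$ and the following hold for every $t\ge1$.
\begin{enumerate}[(i)]
\item $v_t=a_t+\sigma g_t$ with $a_t,g_t$ being $\F_t$-measurable. Given $\F_{t-1}$, the vectors $w_{t-1},a_t,g_t$ are independent and $g_t\sim\N(0,I)$.
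\item $\W\big(\Law(w_{t-1}\mid\F_{t-1}),\N(0,Q)\big)\le\theta_w$ and $\W\big(\Law(a_t\mid\F_{t-1}),\N(0,R-\sigma^2I)\big)\le\theta_v$.
\end{enumerate}
\end{definition}

With $\sigma=0$, this class contains all independent noise sequences whose laws lie in the two Wasserstein balls. Independence is the noise assumption made in~\cite{jang}. The class also allows biases, dependence across time, and unmodeled nonlinear terms in the dynamics. A positive $\sigma$ represents a trusted noise floor, such as thermal noise in a sensor.

Let $\mu$ range over measurable maps from $(y_1,\dots,y_t)$ to distributions with finite second moments, and let $\phi$ range over measurable estimators based on the same data. With suprema taken over $\M(\theta_w,\theta_v,\sigma)$, define
\begin{align*}
r_{t+1}^-&:=\inf_\mu\sup\ \W(\pi_{t+1}^-,\mu),\qquad\qquad r_t:=\inf_\mu\sup\ \W(\pi_t,\mu),\\
\Reg_t&:=\inf_\phi\sup\ \big(\E|x_t-\phi|^2-\E|x_t-m_t|^2\big)=\inf_\phi\sup\ \E|\phi-m_t|^2 .
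\end{align*}
We call $r_{t+1}^-$ and $r_t$ the \emph{smallest valid radii} for the prior and the posterior. A ball of smaller radius cannot contain the true conditional law almost surely in every model, however its center is computed. Conversely, if $\W(\pi_t,\mu)\le r$, then the ball of radius $r/\sqrt\alpha$ around $\mu$ contains $\pi_t$ with probability at least $1-\alpha$. The quantity $\Reg_t$ is the minimax regret against the optimal nonlinear filter that knows the true model.

\section{Propagation of Ambiguity Through the Bayes Filter}\label{sec:prop}

Define
\[
\rho:=\|P^{-1/2}A\Sigma^{1/2}\|,\qquad \Lambda:=\Big(\|P\|\,\frac{1+\rho}{1-\rho}\Big)^{1/2}.
\]
The Riccati equation gives $\rho^2=1-\lambda_{\min}(P^{-1/2}QP^{-1/2})$. Hence $\rho<1$, whether or not $A$ is stable. The prediction step contracts relative entropy at this rate, up to a term that measures the error in the new noise.

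\begin{lemma}\label{lem:contract}
Suppose Assumption~\ref{ass:nom} holds. For any random vector $(e,w,v)$ with $\D(e;\Sigma)<\infty$,
\[
\D\big((Ae+w,v);\diag(P,R)\big)\le\rho\,\D(e;\Sigma)+(1+\rho)\,\D\big((w,v)\mid e;\diag(Q,R)\big).
\]
\end{lemma}

The lemma cannot be applied to the true noise, because a Wasserstein ball contains discrete laws. However, replacing $(w_{t-1},v_t)$ by $(w_{t-1}-\delta_t,\,v_t+C\delta_t)$ leaves $y_t$ unchanged. It suffices that some small displacement of this form brings the noise close to the nominal law in relative entropy.

\begin{theorem}[Propagation of Ambiguity]\label{thm:prop}
Suppose Assumption~\ref{ass:nom} holds, and let $\varepsilon,\kappa\ge0$. Let $(\delta_t)_{t\ge0}$ be $(\F_t)$-adapted, with $\Ltwo{\delta_t}\le\varepsilon$, $x_0-\delta_0\sim\N(\hat x_0,\Sigma)$, and
\begin{equation}\label{eqn:displace}
2\,\D\big((w_{t-1}-\delta_t,\ v_t+C\delta_t)\mid\F_{t-1};\diag(Q,R)\big)\le\kappa^2,\qquad t\ge1.
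\end{equation}
Then, for all $t\ge1$,
\begin{equation}\label{eqn:prop}
\Delta_t:=\max\big\{\W(\pi_t^-,\hat\pi_t^-),\,\W(\pi_t,\hat\pi_t)\big\}\le\varepsilon+\Lambda\big(\kappa+\|Q^{-1/2}A\|\,\varepsilon\big).
\end{equation}
\end{theorem}

Appendix~\ref{app:prop} proves the lemma and the theorem. The bound involves neither the horizon nor the dimensions, and it requires no smallness condition.

\begin{remark}
The bound~\eqref{eqn:prop} can be attained. Take a scalar system with $C=0$, $0<A<1$, and independent $w_t\sim\N(\varepsilon+\kappa\sqrt Q,Q)$, and let $\delta_t=\varepsilon$ for $t\ge1$. Then $\rho=A$ and $\Lambda=\sqrt Q/(1-A)$. The right side of~\eqref{eqn:prop} equals $(\varepsilon+\kappa\sqrt Q)/(1-A)$, which is the limit of $\Delta_t$.
\end{remark}

For the class of Definition~\ref{def:class}, there are two useful displacements. The first lets the measurement noise absorb the error in the process noise. The second also lets the process noise absorb the error in the measurement noise, which requires $C$ to have full row rank.

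\begin{cor}\label{cor:explicit}
Suppose Assumption~\ref{ass:nom} holds. For every model in $\M(\theta_w,\theta_v,\sigma)$ and all $t\ge1$,
\begin{equation}\label{eqn:up1}
\Delta_t\le\big(1+\Lambda\|Q^{-1/2}A\|+\Lambda\|R^{-1/2}C\|\big)\theta_w+\Lambda\,\frac{\theta_v}{\sigma}.
\end{equation}
If $C$ has full row rank, then also
\begin{equation}\label{eqn:up2}
\Delta_t\le\big(1+\Lambda\|Q^{-1/2}A\|\big)\big(\theta_w+\|C^+\|\theta_v\big)+\Lambda\|Q^{-1/2}C^+\|\theta_v+\Lambda\|C\|\,\frac{\theta_w}{\sigma}.
\end{equation}
\end{cor}

The displacements are constructed in Appendix~\ref{app:cor}. Note that $\Ltwo{\hat x_t-m_t}\le\Delta_t$. Thus, when $\theta_v=0$, no nonlinear filter improves on the MSE of the Kalman filter by more than an explicit multiple of $\theta_w^2$, at any time, even with full knowledge of the true model.

\section{The Smallest Valid Radius}\label{sec:radius}

The lower bounds need the measurements and the past state to matter for the future state. The following condition is sufficient. Its first part holds for every exactly sampled continuous-time linear system.

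\begin{assumption}\label{ass:nondeg}
$A$ is invertible and $C\ne0$.
\end{assumption}

\begin{theorem}[Smallest Valid Radius]\label{thm:main}
Suppose Assumptions~\ref{ass:nom} and~\ref{ass:nondeg} hold. There are constants $0<c_1\le c_2$, depending only on $(A,C,Q,R)$, such that for all $\theta_w,\theta_v\in[0,1]$, all $\sigma\in[0,\lambda_{\min}(R)^{1/2}]$ and all $t\ge2$, each of
\[
r_{t+1}^-,\qquad r_t,\qquad \sqrt{\Reg_t}
\]
lies between $c_1\Gamma$ and $c_2\Gamma$, with $\Gamma$ defined in~\eqref{eqn:rate}. The upper bounds are attained by the steady-state Kalman filter and do not require Assumption~\ref{ass:nondeg}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The term $\vartheta/\sigma$ has a simple origin. Rounding the noise to a grid slightly coarser than $\sigma$ has transport cost of order $\sigma$, and the grid remains visible through the noise floor. Its offset can then carry a bit of information about the state. This is affordable on a fraction of order $\vartheta^2/\sigma^2$ of the histories. If $C$ has full row rank, every output direction contains both noises, so both must be rounded and the smaller budget is the binding one. Otherwise, some output direction contains measurement noise only.

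For $\sigma>0$, our lower bound uses history-dependent noise. For $\sigma=0$, independent noise suffices, and when both noises are ambiguous the discontinuity can be computed exactly.

\begin{theorem}[Discontinuity at Zero Radius]\label{thm:jump}
Suppose Assumptions~\ref{ass:nom} and~\ref{ass:nondeg} hold, $\sigma=0$, and $t\ge1$.
\begin{enumerate}[(a)]
\item There is a constant $c$, depending only on $(A,C,Q,R)$, such that for all $\theta_w,\theta_v>0$,
\begin{gather*}
\sqrt{\Tr[\Sigma]}\le\sqrt{\Reg_t}\le r_t\le\sqrt{\Tr[\Sigma]}+c(\theta_w+\theta_v),\\
\sqrt{\Tr[A\Sigma A^\top]}\le r_{t+1}^-\le\sqrt{\Tr[A\Sigma A^\top]}+c(\theta_w+\theta_v).
\end{gather*}
\item If $C$ does not have full row rank and $\theta_v>0$, then, even for $\theta_w=0$, each of $\sqrt{\Reg_t}$, $r_t$ and $\|A^{-1}\|\,r_{t+1}^-$ is at least $\sqrt{\Tr[C\Sigma C^\top]}/\|C\|$.
\end{enumerate}
Both statements remain true if the class is restricted to models in which $x_0$ and all noise vectors are mutually independent.
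\end{theorem}

Appendix~\ref{app:jump} contains the proof. In part~(a), the upper bound on $r_t$ comes from a point mass at $\hat x_t$. So, as the radii tend to zero, no description of the posterior is more accurate in the worst case than a point estimate together with its MSE.

\section{Guarantees for the Steady-State DR Kalman Filter}\label{sec:drkf}

For a gain $L$ and matrices $X,V\succeq0$, let
\[
\Psi_L(X,V):=(I-LC)X(I-LC)^\top+LVL^\top,\qquad \Psi(X,V):=X-XC^\top(CXC^\top+V)^+CX .
\]
After its auxiliary variables are eliminated, the SDP of~\cite{jang} reads
\begin{equation}\label{eqn:sdp}
\begin{split}
J^*:=\max_{\Pi,X\succeq0,\ V\succ0}\ &\Tr[\Pi]\\
\text{s.t. }\ &\Pi\preceq\Psi(X,V),\quad \B(X,A\Pi A^\top+Q)\le\theta_x,\quad \B(V,R)\le\theta_v .
\end{split}
\end{equation}
A maximizer $(\Pi^*,X^*,V^*)$ defines the gain $K^*:=X^*C^\top(CX^*C^\top+V^*)^{-1}$ and the filter
\[
\bar x_t=A\bar x_{t-1}+K^*(y_t-CA\bar x_{t-1}),\qquad \bar x_0=\hat x_0 .
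\]
Its prior ambiguity set is the ball of radius $\theta_x$ around $\N(A\bar x_{t-1},A\Pi^*A^\top+Q)$.

\begin{remark}
This ball need not contain the true prior, because its center inherits the inflation of all earlier stages. Take $A=C=Q=1$, $R=12$, $\theta_v=0$ and $\theta_x=\sqrt6-\sqrt5$. The map $\Pi\mapsto\Psi((\sqrt{\Pi+1}+\theta_x)^2,12)$ is concave, is positive at $0$, and fixes $4$. Hence $\Pi^*=4$, and the center has variance $5$. If the nominal model is exact, the true prior has variance $P=4$. Its distance from the center is always at least $\sqrt5-2>\theta_x$.
\end{remark}

The stagewise minimax property therefore does not justify the filter by itself. The next theorem supplies two guarantees that do not depend on it.

\begin{theorem}[Steady-State DR Kalman Filter]\label{thm:drkf}
Suppose Assumption~\ref{ass:nom} holds, and set $\theta_x=\theta_w$. Then~\eqref{eqn:sdp} has a maximizer, and the filter defined by any maximizer has the following properties.
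\begin{enumerate}[(a)]
\item There are $\theta_0,c>0$, depending only on $(A,C,Q,R)$, such that if $\theta_w,\theta_v\le\theta_0$, then
\[
\E|x_t-\bar x_t|^2\le\E|x_t-m_t|^2+c\,\Gamma^2
\]
for every model in $\M(\theta_w,\theta_v,\sigma)$ and all $t\ge1$. Under Assumption~\ref{ass:nondeg}, no filter has worst-case regret of smaller order at any $t\ge2$.
\item Let $\theta_w,\theta_v\ge0$ be arbitrary, and let $\M_0$ consist of the models in $\M(\theta_w,\theta_v,0)$ with $\E[v_t\mid\F_{t-1}]=0$ for all $t$. There is a constant $c'$ such that, for every horizon $T$,
\[
TJ^*-c'\le\inf_{(\phi_t)}\sup_{\M_0}\sum_{t=0}^{T-1}\E|x_t-\phi_t|^2\le\sup_{\M_0}\sum_{t=0}^{T-1}\E|x_t-\bar x_t|^2\le TJ^*+c',
\]
where the infimum is over all causal estimators.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:drkf} gives the proof. Part~(a) follows from Theorem~\ref{thm:main}. Part~(b) is a separate duality argument, analogous to the minimax results for uncorrelated noise in~\cite{taskesen,jang-noise}. Here the process noise may depend on the past, and that is what a ball on the prior accounts for. When $\theta_v=\sigma=0$, the two classes coincide. For small $\theta_w$, the same constant gain is then exactly minimax in long-run MSE and within $O(\theta_w^2)$ of the optimal nonlinear filter in every model of the class.

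\begin{remark}
Part~(a) also bounds the loss in output-feedback control. Add a control input to~\eqref{eqn:sys} and to the filter, and let the noise be independent and centered. The estimation errors then do not depend on the policy. For a finite-horizon quadratic cost, completion of squares~\cite{bertsekas} shows that $u_t=-L_t\bar x_t$ costs $\sum_t\E|G_t^{1/2}L_t(\bar x_t-m_t)|^2$ more than the optimal nonlinear controller. Here $L_t$ and $G_t$ are the gain and the effective input weight of the control Riccati recursion. When these are bounded, the loss is $O(\Gamma^2)$ per stage.
\end{remark}

\section{Conclusions and Future Work}

We determined, up to constants of the nominal system, how Wasserstein ambiguity in the noise of a nondegenerate linear Gaussian model translates into ambiguity in the conditional state distribution. The answer is uniform in time, and it separates the cases in which a small ball on the prior is justified from those in which it is not. It also gives the order of the minimax regret, which the steady-state DR Kalman filter attains for small radii. Two questions remain open. For independent noise and $\sigma>0$, our upper bound applies, but we do not know its sharp form. Singular $Q$, for which $\rho$ can equal one, would require a multistep argument.

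\appendix

\section{Proofs of Lemma~\ref{lem:contract} and Theorem~\ref{thm:prop}}\label{app:prop}

We use the chain rule and the data processing inequality for relative entropy. We also use convexity, in the form that $\D(Z\mid\G;H)$ does not decrease when $\G$ is enlarged. Three Gaussian facts are needed.
\begin{itemize}
\item \emph{Hypercontractivity}~\cite{nelson}. If $(Z_1,Z_2)$ is jointly Gaussian with all canonical correlations at most $\rho$, then $\E[f_1(Z_1)f_2(Z_2)]\le\|f_1(Z_1)\|_{L^{1+\rho}}\|f_2(Z_2)\|_{L^{1+\rho}}$.
\item \emph{Talagrand's inequality}~\cite{talagrand}. For every $\mu$, $W_2^2(\mu,\N(0,H))\le2\|H\|\KL(\mu\,\|\,\N(0,H))$.
\item \emph{Shifts.} If $u$ is $\G$-measurable, then
\begin{equation}\label{eqn:shift}
\sqrt{2\D(Z+u\mid\G;H)}\le\sqrt{2\D(Z\mid\G;H)}+\Ltwo{H^{-1/2}u}.
\end{equation}
\end{itemize}
To check~\eqref{eqn:shift}, take $H=I$. For deterministic $u$, we have $2\D(Z+u;I)=2\D(Z;I)+2u^\top\E Z+|u|^2$, and $|\E Z|^2\le2\D(Z;I)$ by Talagrand's inequality. Now condition on $\G$ and apply Minkowski's inequality.

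\begin{proof}[Proof of Lemma~\ref{lem:contract}]
We use the standard entropic dual of hypercontractivity (cf.~\cite{carlen}). Put $Z=(Ae+w,v)$, and let $\E_0$ denote expectation when $(e,w,v)\sim\N(0,\diag(\Sigma,Q,R))$. Under that law, $Z\sim\N(0,\diag(P,R))$, and the largest canonical correlation of $e$ and $Z$ is $\rho$. For bounded measurable $f_1,f_2$, the Donsker--Varadhan formula and hypercontractivity give
\begin{align*}
(1+\rho)\,\D\big((e,w,v);\diag(\Sigma,Q,R)\big)
&\ge\E[f_1(e)+f_2(Z)]-(1+\rho)\log\E_0\exp\frac{f_1(e)+f_2(Z)}{1+\rho}\\
&\ge\E f_1(e)-\log\E_0\exp f_1(e)+\E f_2(Z)-\log\E_0\exp f_2(Z).
\end{align*}
The supremum of the last line is $\D(e;\Sigma)+\D(Z;\diag(P,R))$. Expand the left side by the chain rule and subtract $\D(e;\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Define the displaced variables
\[
\tilde e_t:=e_t-\delta_t,\qquad z_t:=x_t-\hat x_t^--\delta_t,\qquad \tilde v_t:=v_t+C\delta_t,\qquad \tilde w_{t-1}:=w_{t-1}-\delta_t+A\delta_{t-1}.
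\]
They obey the Kalman error equations with the \emph{true} innovation:
\begin{equation}\label{eqn:disp-dyn}
z_t=A\tilde e_{t-1}+\tilde w_{t-1},\qquad \nu_t=Cz_t+\tilde v_t,\qquad \tilde e_t=z_t-K\nu_t .
\end{equation}
Let $D_t:=\D(\tilde e_t\mid\Y_t;\Sigma)$ and $D_t^-:=\D((z_t,\tilde v_t)\mid\Y_{t-1};\diag(P,R))$. By hypothesis, $D_0=0$.

\emph{State prediction.} Put $k:=\kappa+\|Q^{-1/2}A\|\varepsilon$. Since $A\delta_{t-1}$ is $\F_{t-1}$-measurable, \eqref{eqn:displace} and~\eqref{eqn:shift} give
\[
\D\big((\tilde w_{t-1},\tilde v_t)\mid\F_{t-1};\diag(Q,R)\big)\le k^2/2 .
\]
By convexity, the same bound holds given the smaller $\sigma$-field generated by $\Y_{t-1}$ and $\tilde e_{t-1}$. If $D_{t-1}<\infty$, we apply Lemma~\ref{lem:contract} conditionally on $\Y_{t-1}$ and take expectations to get
\[
D_t^-\le\rho D_{t-1}+(1+\rho)k^2/2 .
\]

\emph{Measurement update.} The linear map $(z_t,\tilde v_t)\mapsto(\tilde e_t,\nu_t)$ in~\eqref{eqn:disp-dyn} sends $\N(0,\diag(P,R))$ to $\N(0,\diag(\Sigma,S))$. Moreover, $\Y_t$ is generated by $\Y_{t-1}$ and $\nu_t$. Data processing and the chain rule give
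\[
D_t+\D(\nu_t\mid\Y_{t-1};S)\le D_t^- .
\]

By induction, $2D_t\le2D_t^-\le k^2(1+\rho)/(1-\rho)$ for all $t\ge1$. Since $\D(z_t\mid\Y_{t-1};P)\le D_t^-$ and $\|\Sigma\|\le\|P\|$, Talagrand's inequality yields
\[
\W\big(\Law(x_t-\delta_t\mid\Y_{t-1}),\hat\pi_t^-\big)\le\Lambda k,\qquad \W\big(\Law(x_t-\delta_t\mid\Y_t),\hat\pi_t\big)\le\Lambda k .
\]
For any $\G$, the pair $(x_t,x_t-\delta_t)$ is a conditional coupling, so $\W(\Law(x_t\mid\G),\Law(x_t-\delta_t\mid\G))\le\varepsilon$. The triangle inequality completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:explicit}}\label{app:cor}

\begin{proof}
Choose optimal couplings measurably~\cite[Corollary~5.22]{villani}, and realize them with fresh independent uniform variables that are added to $\F_t$ at each stage. This changes neither the Bayes filter nor the conditional laws in Definition~\ref{def:class}. We obtain
\begin{equation}\label{eqn:couple}
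x_0=x_0^\circ+\delta_0,\qquad w_{t-1}=w^\circ_{t-1}+d_t,\qquad a_t=a_t^\circ+b_t,
\end{equation}
with $x_0^\circ\sim\N(\hat x_0,\Sigma)$, $\Ltwo{\delta_0},\Ltwo{d_t}\le\theta_w$ and $\Ltwo{b_t}\le\theta_v$. Given $\F_{t-1}$, the three groups $(w^\circ_{t-1},d_t)$, $(a_t^\circ,b_t)$ and $g_t$ are independent, with $w^\circ_{t-1}\sim\N(0,Q)$ and $a_t^\circ\sim\N(0,R-\sigma^2I)$. We now condition on $\F_{t-1}$ throughout and drop the time indices. We may assume that the bound being proved is finite.

\emph{Proof of~\eqref{eqn:up1}.} Take $\delta=d$. The displaced noise is $(w^\circ,v+Cd)$, where $v=a^\circ+(\sigma g+b)$. Given $(a^\circ,b)$, the second summand has law $\N(b,\sigma^2I)$. The chain rule, convexity and data processing therefore give $2\D(v\mid\F_{t-1};R)\le\theta_v^2/\sigma^2$. This also holds for $\theta_v=\sigma=0$, when $v$ is nominal. Since $w^\circ$ is nominal and $v$ is conditionally independent of $(w^\circ,d)$, inequality~\eqref{eqn:shift} shows that the left side of~\eqref{eqn:displace} is at most
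\[
2\,\D(v+Cd\mid\F_{t-1},w^\circ,d;R)\le\big(\theta_v/\sigma+\|R^{-1/2}C\|\theta_w\big)^2 .
\]
Apply Theorem~\ref{thm:prop} with $\varepsilon=\theta_w$.

\emph{Proof of~\eqref{eqn:up2}.} Take $\delta=d-C^+b$. Since $CC^+=I$, the displaced noise is
\[
(w^\circ+C^+b,\ \ a^\circ+\sigma g+Cd).
\]
Apply the chain rule and convexity to the triple $(a^\circ,\,w^\circ+C^+b,\,\sigma g+Cd)$. Its first entry is nominal. Given $(a^\circ,b)$, the second has law $\N(C^+b,Q)$. Given $(a^\circ,b,w^\circ,d)$, the third has law $\N(Cd,\sigma^2I)$. By data processing, \eqref{eqn:displace} holds with
\[
\kappa^2=\|Q^{-1/2}C^+\|^2\theta_v^2+\|C\|^2\theta_w^2/\sigma^2 .
\]
Apply Theorem~\ref{thm:prop} with $\varepsilon=\theta_w+\|C^+\|\theta_v$.
\end{proof}

We record one more consequence of~\eqref{eqn:couple}. Driving~\eqref{eqn:err} with $x_0^\circ$, $w^\circ_{t-1}$ and $a_t^\circ+\sigma g_t$ produces an error $e_t^\circ\sim\N(0,\Sigma)$. Since $F$ is Schur stable,
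\begin{equation}\label{eqn:L2}
\sup_t\Ltwo{e_t-e_t^\circ}\le c(\theta_w+\theta_v).
\end{equation}
From here on, $c$ denotes a positive constant that depends only on $(A,C,Q,R)$ and may change from line to line.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lower bound writes the nominal model as an exact mixture of discretized models. Let $Z\sim\N(\bar z,\tau^2)$ with $\tau>0$, and let $h>0$. The \emph{cell} of $Z$ is $j=\lfloor Z/h\rfloor$. Let $q_j:[0,1)\to[jh,(j+1)h)$ be the quantile function of $Z$ conditioned on this cell. The \emph{rank} of $Z$ is $U:=q_j^{-1}(Z)$.

\begin{lemma}\label{lem:rank}
\begin{enumerate}[(i)]
\item $U$ is uniform on $[0,1)$ and independent of the cell. For every $u$, the law of $Z$ given $U=u$ can be coupled with $\N(\bar z,\tau^2)$ with displacement at most $h$.
\item $\big|U-(Z/h-\lfloor Z/h\rfloor)\big|\le\exp\big(h(|Z-\bar z|+h)/\tau^2\big)-1$.
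\item For $j\ne j'$, every level set of $q_j-q_{j'}$ has Lebesgue measure zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The rank is uniform on each cell. Conditioning on it thus preserves the mass of every cell, which gives (i). The ratio of the density at any two points of the cell of $Z$ is at most the exponential in (ii), which gives (ii). For (iii), the function $q_j-q_{j'}$ is real analytic on $(0,1)$. If it were constant, the normalized densities on the two cells would be translates of each other. This is impossible, because the logarithmic derivative of a Gaussian density is injective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} By~\eqref{eqn:L2}, the prior and posterior errors are bounded in $L^2$ when $\theta_w,\theta_v\le1$. Hence $\Delta_t\le c$. Together with Corollary~\ref{cor:explicit}, this gives $\Delta_t\le c_2\Gamma$. The distance between two means is at most the Wasserstein distance, so $\Ltwo{\hat x_t-m_t}\le c_2\Gamma$ as well.

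\emph{Reduction of the lower bounds.} Fix $t\ge2$. All models below are nominal except for the law of $(w_{t-1},a_t)$. In each of them, $\pi_{t+1}^-$ has mean $Am_t$. Given a center $\mu$, take $\phi$ to be its mean in the case of $r_t$, and $A^{-1}$ times its mean in the case of $r_{t+1}^-$. It therefore suffices to show that every estimator $\phi$ satisfies
\begin{equation}\label{eqn:goal}
\sup\ \E|\phi-m_t|^2\ge c\,\max\big\{\theta_w^2,\ \theta_v^2,\ \min\{1,\vartheta^2/\sigma^2\}\big\},
\end{equation}
with the supremum over such models.

\emph{The first two terms.} Shift $(w_{t-1},a_t)$ by $\pm(d,b)$, where $d,b$ are deterministic, $|d|\le\theta_w$ and $|b|\le\theta_v$. By~\eqref{eqn:err}, $m_t=\hat x_t\pm s$ with $s=(I-KC)d-Kb$. The innovations remain independent, and only $\nu_t\sim\N(\pm(Cd+b),S)$ changes. Since $|d|,|b|\le1$, the densities $p_\pm$ of the data satisfy $\int\min\{p_+,p_-\}\ge c$. The sum of the two regrets is at least
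\[
\int\min\{p_+,p_-\}\big(|\phi-\hat x_t-s|^2+|\phi-\hat x_t+s|^2\big)\ge2c|s|^2 .
\]
The matrix $I-KC=\Sigma P^{-1}$ is invertible, and $K\ne0$. Taking $b=0$ or $d=0$ gives the first two terms of~\eqref{eqn:goal}.

For the third term, we may assume $\vartheta>0$. We may also assume $\sigma\le\sigma_0$ for a small constant $\sigma_0$ chosen below, since otherwise $\vartheta/\sigma\le\theta_v/\sigma_0$. We require $\sigma_0^2\le\lambda_{\min}(R)/2$.

\emph{Step 1: a hidden index.} Work under the nominal model, with expectation $\E_0$. Fix a unit vector $\ell$, chosen with $C^\top\ell=0$ if $C$ does not have full row rank. Then
\[
\ell^\top\nu_t=Z_1+Z_2+\sigma\ell^\top g_t,\qquad Z_1:=\ell^\top Cw_{t-1},\qquad Z_2:=\ell^\top(CAe_{t-1}+a_t).
\]
Given $\F_{t-1}$, the variables $Z_1,Z_2$ are independent and Gaussian. Their variances are at least $c$, except that $Z_1=0$ in the rank-deficient case. Let $U_i$ be the rank of $Z_i$ under its conditional law, for a grid size $h>0$. Set $U_1:=0$ in the rank-deficient case.

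Fix a unit vector $\beta$ and put $\zeta:=\beta^\top Fe_{t-1}$. This Gaussian variable is nondegenerate because $F$ is invertible. Define
\[
M=(M_1,M_2):=\Big(U_1,\ \ U_2-\tfrac12\mathbf 1_{\{\zeta>0\}}\bmod1\Big).
\]
By Lemma~\ref{lem:rank}(i), $M$ is independent of $(\F_{t-1},g_t)$.

\emph{Step 2: the index reveals the sign of $\zeta$.} Modulo one,
\[
\frac{\ell^\top\nu_t}{h}-M_1-M_2\equiv\tfrac12\mathbf 1_{\{\zeta>0\}}+\sum_{i=1}^2\Big(\frac{Z_i}{h}-\Big\lfloor\frac{Z_i}{h}\Big\rfloor-U_i\Big)+\frac{\sigma}{h}\,\ell^\top g_t .
\]
Let $\chi=1$ if the left side is within $1/4$ of $1/2$ modulo one, and $\chi=-1$ otherwise. Then $\chi$ is a function of $(\nu_t,M)$. By Lemma~\ref{lem:rank}(ii), for every $\eta>0$ there are $h_0,k_0>0$, depending only on $\eta$ and the nominal system, such that $\chi=\operatorname{sgn}\zeta$ with probability at least $1-\eta$ whenever $k_0\sigma\le h\le h_0$. By~\eqref{eqn:err}, $\E_0[\beta^\top e_t\operatorname{sgn}\zeta]=\E_0|\zeta|$. Hence
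\[
\E_0[\beta^\top e_t\,\chi]\ge\E_0|\zeta|-2\sqrt{\eta\|\Sigma\|}\ge\tfrac12\E_0|\zeta|
\]
for a small $\eta$, which we now fix. We also require $\sigma_0\le h_0/k_0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:gain}
\E_0\big|\E_0[e_t\mid\nu_t,M]\big|^2\ge\tfrac14(\E_0|\zeta|)^2 .
\end{equation}
The right side is a positive constant of the nominal system.

\emph{Step 3: the models.} Let $\mathcal E\in\Y_{t-1}$ have probability $p$. Any $p\in(0,1]$ is possible because $t\ge2$. For each value $m$ of $M$, define a model $\mathbb P_m$ as follows. On $\mathcal E$, draw $(w_{t-1},a_t)$ from its nominal law given $\F_{t-1}$ and $M=m$. Leave everything else nominal.

Given $\F_{t-1}$, the variable $M_1$ depends only on $w_{t-1}$, and $M_2$ only on $a_t$. Conditional independence is therefore preserved. Each perturbed noise vector is its linear regression on the corresponding $Z_i$ plus an independent remainder, and the regression coefficient is bounded by a constant. By Lemma~\ref{lem:rank}(i), there is a constant $c_0$ such that each perturbed vector moves by at most $c_0h$ on $\mathcal E$. In the rank-deficient case, $w_{t-1}$ is not perturbed. Thus $\mathbb P_m\in\M(\theta_w,\theta_v,\sigma)$ whenever $pc_0^2h^2\le\vartheta^2$.

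If $\sigma>0$, take $h=k_0\sigma$ and $p=\min\{1,\vartheta^2/(c_0k_0\sigma)^2\}$. If $\sigma=0$, take $h=\min\{h_0,\vartheta/c_0\}$ and $p=1$.

\emph{Step 4: averaging.} Draw $m$ from the law of $M$ and then run $\mathbb P_m$. On $\mathcal E$, the joint law of the index and the trajectory is the nominal one. The average regret of $\phi$ is therefore at least
\[
\E_0\Big[\mathbf 1_{\mathcal E}\big|\phi-\E_0[x_t\mid\Y_t,M]\big|^2\Big]\ge\E_0\Big[\mathbf 1_{\mathcal E}\big|\E_0[e_t\mid\Y_t,M]\big|^2\Big]=p\,\E_0\big|\E_0[e_t\mid\nu_t,M]\big|^2 .
\]
The inequality holds because the best $\Y_t$-measurable approximation of $\E_0[x_t\mid\Y_t,M]$ is $\hat x_t$. The equality holds because $(e_t,\nu_t,M)$ is a function of $(e_{t-1},w_{t-1},a_t,g_t)$, which is independent of $\Y_{t-1}$. Together with~\eqref{eqn:gain}, this gives the third term of~\eqref{eqn:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:jump}}\label{app:jump}

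\begin{proof}
(a) The inequality $\sqrt{\Reg_t}\le r_t$ follows by taking means. The point mass at $\hat x_t$ is at distance $\Ltwo{e_t}$ from $\pi_t$. Coupling $x_{t+1}$ with $A\hat x_t+w_t^\circ$ shows that $\N(A\hat x_t,Q)$ is within $\Ltwo{Ae_t}+\theta_w$ of $\pi_{t+1}^-$. The upper bounds now follow from~\eqref{eqn:L2}.

For the lower bounds, represent the nominal $x_0-\hat x_0$, $w_s$ and $v_s$ as square matrices $G_0,G_w,G_v$ times standard Gaussian vectors. Since $CA\ne0$ and $C\neq 0$, we can rotate these factors so that no column of $CAG_0$ or $CG_w$ vanishes. Let $Z_1,\dots,Z_n$ be all the scalar Gaussian coordinates of $x_0,w_0,\dots,w_{t-1},v_1,\dots,v_t$. The stacked data equal a constant plus $\sum_i\gamma_iZ_i$, where every vector $\gamma_i$ is nonzero.

Let $M$ be the vector of the ranks of $Z_1,\dots,Z_n$, and let $\mathbb P_m$ be the nominal model conditioned on $M=m$. The initial state and the noise vectors remain mutually independent. For small $h$, Lemma~\ref{lem:rank}(i) gives $\mathbb P_m\in\M(\theta_w,\theta_v,0)$. Two distinct cell vectors $j,j'\in\mathbb Z^n$ produce the same data only if
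\[
\sum_i\gamma_i\big(q_{j_i}(m_i)-q_{j_i'}(m_i)\big)=0 .
\]
By Lemma~\ref{lem:rank}(iii) and Fubini's theorem, this happens only for a null set of $m$. There are countably many pairs $(j,j')$. Hence, for almost every $m$, the data determine every $Z_i$, so $m_t=x_t$ and $\pi_{t+1}^-$ has mean $Ax_t$.

The mixture of the $\mathbb P_m$ is the nominal model. The average regret of any $\phi$ is thus $\E_0|\phi-x_t|^2\ge\Tr[\Sigma]$. Likewise, for a center with mean $\phi$, the average of $\W^2(\pi_{t+1}^-,\mu)$ is at least $\E_0|\phi-Ax_t|^2\ge\Tr[A\Sigma A^\top]$.

(b) Take $\ell\ne0$ with $C^\top\ell=0$, and rotate $G_v$ so that no entry of $\ell^\top G_v$ vanishes. Let $M$ consist only of the ranks of the coordinates of $v_t$. By the same argument, $M$ and $\ell^\top y_t=\ell^\top v_t$ almost surely determine $v_t$. So $(\Y_t,M)$ determines $Cx_t$, and $C\,\E_0[e_t\mid\Y_t,M]=Ce_t$. As in Step~4 above, the average regret of any estimator is at least
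\[
\E_0\big|\E_0[e_t\mid\Y_t,M]\big|^2\ge\Tr[C\Sigma C^\top]/\|C\|^2 .
\]
The bounds on the radii follow from the reduction preceding~\eqref{eqn:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:drkf}}\label{app:drkf}

\begin{proof}
Let $\mathcal D$ be the set of positive semidefinite triples $(\Pi,X,V)$ that satisfy the two Bures--Wasserstein constraints in~\eqref{eqn:sdp}. It is closed, and it is convex because $\B^2$ is jointly convex. Recall that $\Psi=\min_L\Psi_L$ in the semidefinite order, so $\Psi$ is matrix concave and monotone. Put $\theta:=\max\{\theta_w,\theta_v\}$.

\emph{Existence.} First allow $V\succeq0$. If $\B(X,X')\le\theta$, an optimal coupling shows that
\begin{equation}\label{eqn:bures}
X\preceq(1+\eta)X'+(1+\eta^{-1})\theta^2I\quad\text{for all }\eta>0,\qquad \|X-X'\|\le2\theta\|X'\|^{1/2}+\theta^2 .
\end{equation}
Since $\Pi\preceq\Psi_K(X,V)$, every feasible point satisfies
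\[
\Pi\preceq(1+\eta)\big(F\Pi F^\top+\Psi_K(Q,R)\big)+c(1+\eta^{-1})\theta^2I .
\]
Fix $\eta_0\in(0,1]$ such that $\sqrt{1+\eta_0}\,F$ is Schur stable. Iterating the last inequality and using $\Sigma=F\Sigma F^\top+\Psi_K(Q,R)$ gives
\begin{equation}\label{eqn:feas}
\Pi\preceq\Sigma+c(\eta+\theta^2/\eta)I,\qquad 0<\eta\le\eta_0 .
\end{equation}
The feasible set is therefore compact, and a maximizer exists. If its $V$ is singular, replace $V$ by $V+sI$. In the formula $\B^2(V,R)=\Tr[V+R-2(R^{1/2}VR^{1/2})^{1/2}]$, the first term gains $O(s)$ and the last loses at least $2\sqrt{s\lambda_{\min}(R)}$. For small $s>0$, we obtain a maximizer with $V\succ0$.

\emph{Part (a).} Let $\theta\le1$. Optimizing $\eta$ in~\eqref{eqn:feas} gives $\Pi^*\preceq\Sigma+c\theta I$. The triple $(\Sigma,P,R)$ is feasible, so $\Tr[\Pi^*]\ge\Tr[\Sigma]$. Together these yield $\|\Pi^*-\Sigma\|\le c\theta$. By~\eqref{eqn:bures}, $\|X^*-P\|+\|V^*-R\|\le c\theta$, and hence $\|K^*-K\|\le c\theta$ for small $\theta$. The two filters satisfy
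\[
\bar x_t-\hat x_t=(I-K^*C)A(\bar x_{t-1}-\hat x_{t-1})+(K^*-K)\nu_t .
\]
Choose a norm in which $F$ is a strict contraction. For $\theta\le\theta_0$ with $\theta_0$ small, $(I-K^*C)A$ is a uniform contraction in that norm. By~\eqref{eqn:err} and~\eqref{eqn:L2}, $\Ltwo{\nu_t}\le c$. Thus $\Ltwo{\bar x_t-\hat x_t}\le c\theta$, and the upper bound of Theorem~\ref{thm:main} gives $\Ltwo{\bar x_t-m_t}\le c\Gamma$. The lower bound of that theorem gives optimality of the order.

\emph{Part (b), upper bound.} The point $(0,Q,R)\in\mathcal D$ satisfies $\Pi\prec\Psi(X,V)$. By convex duality, there is $\Omega\succeq0$ such that $(\Pi^*,X^*,V^*)$ maximizes $\Tr[\Pi]+\Tr[\Omega(\Psi(X,V)-\Pi)]$ over $\mathcal D$, with value $J^*$. Since $V^*\succ0$, the map $\Psi$ is differentiable at $(X^*,V^*)$, and its tangent there is $\Psi_{K^*}$. The first-order optimality condition reads
\begin{equation}\label{eqn:dissip}
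\Tr[\Pi]+\Tr\big[\Omega(\Psi_{K^*}(X,V)-\Pi)\big]\le J^*\qquad\text{on }\mathcal D .
\end{equation}

Fix a model in $\M_0$, and put $\bar e_t:=x_t-\bar x_t$. Let $\Pi_t,X_t,V_t$ be the second moment matrices of $\bar e_t$, $A\bar e_{t-1}+w_{t-1}$ and $v_t$. Gelbrich's inequality~\cite{gelbrich}, applied after multiplying both vectors by an independent random sign, gives $\B(\E ZZ^\top,\E Z'Z'^\top)\le\Ltwo{Z-Z'}$. With the coupling~\eqref{eqn:couple}, the vector $A\bar e_{t-1}+w^\circ_{t-1}$ has second moment $A\Pi_{t-1}A^\top+Q$. Hence $(\Pi_{t-1},X_t,V_t)\in\mathcal D$.

Given $\F_{t-1}$, the noise $v_t$ is centered and independent of $w_{t-1}$, so $\Pi_t=\Psi_{K^*}(X_t,V_t)$. Summing~\eqref{eqn:dissip} gives
\[
\sum_{t=0}^{T-1}\Tr[\Pi_t]\le TJ^*+\Tr[\Omega\Pi_0]\le TJ^*+\|\Omega\|\big(\sqrt{\Tr[\Sigma]}+\theta_w\big)^2 .
\]

\emph{Part (b), lower bound.} Choose $\lambda\in(0,1)$ with $\Psi(Q,R)\succeq\lambda\Pi^*$, and put $s_t:=1-(1-\lambda)^t$. We construct a jointly Gaussian model in $\M_0$, together with $\sigma$-fields $\Y_t\subseteq\G_t\subseteq\F_t$, such that $\mathrm{Cov}(x_t\mid\G_t)=s_t\Pi^*$. Let $x_0$ be nominal and $\G_0=\sigma(x_0)$.

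At stage $t$, write $s=s_{t-1}$ and
\[
(s\Pi^*,X,V):=s(\Pi^*,X^*,V^*)+(1-s)(0,Q,R)\in\mathcal D .
\]
Draw fresh independent $w^\circ\sim\N(0,Q)$ and $v_t\sim\N(0,V)$. The vector $z:=A(x_{t-1}-\E[x_{t-1}\mid\G_{t-1}])+w^\circ$ is independent of $\G_{t-1}$ and has covariance $sA\Pi^*A^\top+Q\succ0$. Let $\Theta$ be the linear optimal transport map from its law to $\N(0,X)$, and set $w_{t-1}:=w^\circ+(\Theta-I)z$. Then $\Ltwo{w_{t-1}-w^\circ}\le\theta_w$, so this stage is admissible. By concavity,
\[
\mathrm{Cov}(x_t\mid\G_{t-1},y_t)=\Psi(X,V)\succeq s\Pi^*+(1-s)\lambda\Pi^*=s_t\Pi^* .
\]
Using auxiliary randomness, split the Gaussian residual $x_t-\E[x_t\mid\G_{t-1},y_t]$ into two independent Gaussian summands, the first of covariance $s_t\Pi^*$. Let $\G_t$ be generated by $\G_{t-1}$, $y_t$ and the second summand. This completes the induction.

In this model, every causal estimator has total MSE at least $\sum_{t<T}s_tJ^*\ge TJ^*-J^*/\lambda$.
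\end{proof}

\end{document}
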